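# Finitely many spikes for every target: approximate control of the heat equation in generic domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate controllability of the Dirichlet heat equation by measures of minimal norm that act in a time interval $[T_0,T_1]\subset(0,T)$. In dimension $n\ge2$ the optimal measure can be spread over a hypersurface. We prove that this requires an exceptional geometry. Assume that the smooth bounded domain is generic in the sense of Baire, and that the control region is either the whole domain or a generic smooth interior subdomain. Then, for every target and every tolerance, the optimal control is unique and is a finite sum of Dirac measures. The main step is a property of the heat equation itself: in a generic smooth domain, every nonzero solution has only isolated interior critical points at every positive time. The same holds for its restriction to any affine subspace. Hence, in such a domain, approximate controllability can be achieved with spikes placed on any interior segment at a single instant.

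*Keywords:* Heat equation; Approximate controllability; Spike controls; Generic domains; Critical points

## 1. Introduction

This paper asks whether the controls of minimal measure norm for the heat equation really consist of finitely many spikes. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. We denote by $y_u$ the solution of

$$\begin{cases} y'-\Delta y=u&\text{in }\Omega\times(0,T),\\ y=0&\text{on }\Gamma\times(0,T),\\ y(0)=0&\text{in }\Omega.\end{cases}\tag{1}$$

Given a nonempty open set $\omega\subset\Omega$ and $0<T_0<T_1<T$, we put $Q_0=(\Omega\cap\bar\omega)\times[T_0,T_1]$ and consider

$$(\mathrm P)\quad\begin{cases}\min\ \|u\|_{M(Q_0)},\\ u\in M(Q_0),\quad \|y_u(T)-y_d\|_{L^2(\Omega)}\le\varepsilon .\end{cases}$$

Here $M(Q_0)$ is the space of real regular Borel measures in $Q_0$, $y_d\in L^2(\Omega)$ and $0<\varepsilon<\|y_d\|_{L^2(\Omega)}$.

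This problem was introduced by Casas and Zuazua [1]. For $\omega=\Omega$, they showed that its solution is unique and has the form $\bar u_\Omega\otimes\delta_{T_1}$, where the support of $\bar u_\Omega$ has zero Lebesgue measure. The reason is that the control lives at the extrema of an adjoint state, which is analytic. Related problems were studied in [2,3].

When $n=1$, analyticity gives finitely many spikes. When $n\ge2$ it does not, and finite sums of Dirac measures enter [1] as approximations of the optimal control. In the numerical analysis of Leykekhman, Vexler and Walter [4], finiteness is part of a structural assumption. Finitely supported solutions are known to exist when only finitely many quantities are observed [5], and for data close to those of a nondegenerate finite measure [6].

There is a real obstruction. In a ball or a cube, some targets lead to controls supported on a hypersurface (Remark 1). Moreover, the adjoint states at time $T_1$ form a dense subspace of $C_0(\Omega)$, and the set of extrema of each nonzero one supports an optimal control. To obtain finiteness for all targets, one must exclude a curve of extrema for every member of this infinite-dimensional family.

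We prove that this can be done. **In a generic smooth domain, every nonzero solution of the Dirichlet heat equation has only isolated interior critical points at every positive time** (Theorem 1). We deduce that, **if in addition $\omega=\Omega$ or $\omega$ is a generic smooth interior subdomain, the solution of (P) is unique and is a finite sum of Dirac measures, for all $y_d$, $\varepsilon$, $T_0$, $T_1$ and $T$** (Theorem 3). Only the geometry is generic, and no target is excluded. We also find that, in a generic domain, a solution is determined by its values on any interior segment at one instant (Corollary 1). The proofs give neither an explicit domain nor a bound for the number of spikes.

Theorem 1 is a generic counterpart, in every dimension, of the finiteness statement in the Sturm theory for one space variable; see Angenent [7]. For a single eigenfunction, the generic Morse property goes back to Uhlenbeck [8]; see [9] for perturbations of the domain and [10] for infinite critical sets. Generic domains have been used in controllability by Lions and Zuazua [11] and recently by Boulard [12]. These arguments treat one eigenvalue at a time, whereas we need all linear combinations of eigenfunctions at once. For comparison with Corollary 1, observability in an arbitrary smooth domain holds from sets of dimension greater than $n-1$ during a time interval [13].

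A perturbation of $\Gamma$ is strongly smoothed before it reaches an interior point, so we work in the complex domain. A non-isolated critical point lies on a complex curve of critical points. By the maximum principle, this curve reaches complex points where the smoothing disappears. At distance $\delta$ from them we find about $\delta^{-1/4}$ points of the curve at which the critical value can be moved independently by perturbing $\Gamma$. To the required accuracy, the whole family of solutions is described by $O(\delta^{-1/5})$ parameters. A random perturbation of $\Gamma$ therefore destroys all the curves simultaneously.

We use three classical ideas: the harmonicity cell of Aronszajn and Lelong [14] (see [15] for holomorphic extensions of heat solutions), Gaussian beams [16], and Yomdin's quantitative Sard theorem [17]. The treatment of $\partial\omega$ is in the spirit of the transcendence properties of generic smooth functions in [18].

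The paper is organized as follows. In Section 2 we state the two genericity theorems and derive from them the structure of the optimal controls. The holomorphic extension is constructed in Section 3, and boundary perturbations are analyzed in Section 4. The genericity theorems are proved in Sections 5 and 6.

## 2. Spike structure of the solutions of (P)

We write $e^{t\Delta}$ for the Dirichlet heat semigroup on the real space $L^2(\Omega)$. It is injective, and $e^{t\Delta}g$ is analytic in $\Omega\times(0,\infty)$. If $v=e^{t\Delta}g$ with $t>0$, then

$$\cosh\big(x_{n+1}\sqrt{-\Delta}\big)\,v\tag{2}$$

is harmonic in $\Omega\times\mathbb R$ and vanishes on $\Gamma\times\mathbb R$. Hence $v$ has a holomorphic extension near each $x_0\in\Omega$, with radius and bound depending only on $t$, $\|g\|_{L^2}$ and $\operatorname{dist}(x_0,\Gamma)$.

**Definition 1.** Let $\mathcal D$ be the set of bounded connected open subsets of $\mathbb R^n$ with $C^\infty$ boundary. Given $\Omega\in\mathcal D$ with outer normal $\nu$ and a small $h\in C^\infty(\Gamma)$, let $\Omega_h$ be the domain bounded by $\{p+h(p)\nu(p):p\in\Gamma\}$. The maps $h\mapsto\Omega_h$ define the $C^\infty$ topology of $\mathcal D$, for which it is a Baire space. A subset is *residual* if it contains a countable intersection of open dense sets. A property is *generic* if it holds on a residual set.

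**Theorem 1.** *There is a residual set $\mathcal G\subset\mathcal D$ with the following property. Let $\Omega\in\mathcal G$, $g\in L^2(\Omega)\setminus\{0\}$ and $t>0$, and let $Y\subset\mathbb R^n$ be an affine subspace with $1\le\dim Y\le n$. Then every critical point of $(e^{t\Delta}g)|_{Y\cap\Omega}$ is isolated, even among the complex critical points of its holomorphic extension.*

In particular, this applies to every nonzero finite linear combination of eigenfunctions. Such combinations realize every finite jet at an interior point, so "isolated" cannot be replaced by "nondegenerate".

The second theorem is needed only when $\omega\ne\Omega$.

**Theorem 2.** *There is a residual set $\mathcal G'\subset\mathcal D$ with the following property. Let $\omega\in\mathcal G'$ and $x_0\in\partial\omega$, and let $\psi(x,t)$ be real analytic near $(x_0,t_0)$. Assume that $\psi(x_0,\cdot)$ is not constant, and that the complex zeros of $\nabla_x\psi(\cdot,t_0)$ do not accumulate at $x_0$. Then the critical points of $\psi|_{\partial\omega\times\mathbb R}$ do not accumulate at $(x_0,t_0)$.*

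We now apply these results to the control problem.

**Theorem 3.** *Let $\Omega\in\mathcal G$. Assume that either $\omega=\Omega$, or $\omega\in\mathcal G'$ and $\bar\omega\subset\Omega$. Then, for all $0<T_0<T_1<T$, $y_d\in L^2(\Omega)$ and $0<\varepsilon<\|y_d\|_{L^2(\Omega)}$, problem* (P) *has a unique solution, and it is a finite sum*

$$\bar u=\sum_{i}c_i\,\delta_{(x_i,t_i)},\qquad (x_i,t_i)\in\big(\omega\times\{T_1\}\big)\cup\big((\Omega\cap\partial\omega)\times[T_0,T_1]\big).$$

*In particular, all the spikes act at time $T_1$ when $\omega=\Omega$.*

**Proof.** For $g\in L^2(\Omega)$ and $t<T$, let $\varphi_g(t)=e^{(T-t)\Delta}g$. The solution of (1) satisfies

$$(y_u(T),g)_{L^2}=\int_{Q_0}\varphi_g\,du.\tag{3}$$

By analyticity, $\varphi_g$ vanishes on $Q_0$ only if $g=0$. Thus the final states are dense in $L^2(\Omega)$, and a solution $\bar u$ exists by weak* compactness.

The convex set $\{y_u(T):\|u\|\le\|\bar u\|\}$ does not meet the open ball $B_\varepsilon(y_d)$, since otherwise a control of smaller norm would be feasible. Therefore $y_{\bar u}(T)$ is the projection of $y_d$ onto this set, and it is the same for all solutions. Put $g=y_d-y_{\bar u}(T)\ne0$ and $\varphi=\varphi_g$. The variational inequality for the projection and (3) give $\int\varphi\,d\bar u=\|\bar u\|\max_{Q_0}|\varphi|$. So every solution is supported in the compact set

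$$\mathcal Z=\{(x,t)\in Q_0:\ |\varphi(x,t)|=\max_{Q_0}|\varphi|\}.$$

We show that $\mathcal Z$ is finite. It does not meet $\omega\times[T_0,T_1)$. Otherwise the strong maximum principle and analyticity would make $\varphi(T_1)$ a nonzero constant in $\Omega$. Its points in $\omega\times\{T_1\}$ are critical points of $\varphi(T_1)$, and there are finitely many of them by Theorem 1.

Its points in $\partial\omega\times(T_0,T_1)$ are critical for the restriction of $\varphi$ to $\partial\omega\times\mathbb R$. Those in $\partial\omega\times\{T_i\}$ are critical for the restriction of $\varphi(x,T_i)+(t-T_i)^2$. Theorem 2 applies to these functions at any possible accumulation point $(x_0,t_0)\in\mathcal Z$. Indeed, $\varphi(x_0,t_0)\ne0$ while $\varphi(x_0,t)\to0$ as $t\to-\infty$, and the second hypothesis follows from Theorem 1. Hence $\mathcal Z$ is finite.

Finally, the difference of two distinct solutions would be a finite sum $\sum c_i\delta_{(x_i,t_i)}$, with distinct points, $c_i\neq0$, and zero final state. Let $t_*=\max t_i$. Testing (3) with the eigenfunctions gives

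$$\sum_{t_i=t_*}c_i\delta_{x_i}=-\sum_{t_i<t_*}c_ie^{(t_*-t_i)\Delta}\delta_{x_i}\in L^2(\Omega),$$

which is impossible. ∎

**Corollary 1.** *Let $\Omega\in\mathcal G$, and let $\mathcal P\subset\Omega$ be a compact convex polytope of any positive dimension, for instance a segment. If $e^{t\Delta}g$ vanishes on $\mathcal P$ for one $t>0$, then $g=0$. Moreover, problem* (P) *with $Q_0=\mathcal P\times\{T_1\}$ is feasible for every target and tolerance, and its unique solution is a finite sum of Dirac measures.*

**Proof.** The first claim is Theorem 1 for the affine hull of $\mathcal P$, and feasibility follows from it by (3). A point of $\mathcal Z$ is a vertex or a critical point of the restriction of $\varphi(T_1)$ to the affine hull of a face. So $\mathcal Z$ is finite, and we conclude as before. ∎

**Remark 1.** Let $g\neq0$, and let $u\ne0$ be any measure supported where $|\varphi_g|$ is maximal in $Q_0$, with the sign of $\varphi_g$. By (3), $u$ solves (P) for $y_d=y_u(T)+\varepsilon g/\|g\|_{L^2}$. Thus, for $\omega=\Omega$, Theorem 3 fails in the following domains.

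- In a ball, take as $\varphi_g(T_1)$ a combination of two radial eigenfunctions that vanishes at the center.
- In $(0,\pi)^n$, take $\varphi_g(T_1)=s-s^3$ with $s=\prod_i\sin x_i$.

In both cases $\mathcal Z$ contains a hypersurface of $\Omega\times\{T_1\}$. The same observation shows that spikes before $T_1$ do occur when $\bar\omega\subset\Omega$. It suffices to take $\varphi_g(T_1)$ uniformly close to a nonnegative bump supported in $\Omega\setminus\bar\omega$.

**Remark 2.** In the identification problems of [2,4], the optimal initial measure is also supported at the extrema of a function $e^{t\Delta}g\ne0$. When these problems are posed in $\Omega\in\mathcal G$, its support is therefore finite for all data and all regularization parameters.

## 3. Holomorphic extension

In this section and the next, $\Omega\in\mathcal D$ satisfies the following assumption.

**(A)** $\Omega$ is a connected component of $\{\Pi<0\}$, where $\Pi$ is a real polynomial with $\nabla\Pi\ne0$ on $\Gamma$. For each $p\in\Gamma$, the ball of center $p+2\nu(p)$ and radius $2$ does not meet $\Omega$.

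Domains with the first property are dense in $\mathcal D$ by the Weierstrass theorem, and the second is obtained by a dilation. Throughout, $\delta>0$ is small, and $C,c$ are positive constants independent of $\delta$. For standard facts on complex analytic sets we refer to [19].

We write $z\cdot z'=\sum z_iz_i'$ and $z^2=z\cdot z$ in $\mathbb C^n$, and call $z$ *isotropic* if $z^2=0$. The set

$$S(z)=\{p\in\mathbb R^n:(z-p)^2=0\}$$

is the $(n-2)$-sphere of center $\operatorname{Re}z$ and radius $|\operatorname{Im}z|$ in the hyperplane orthogonal to $\operatorname{Im}z$. It is a Lipschitz function of $z$ for the Hausdorff distance. For real $p$, $|(z-p)^2|$ is the product of the smallest and largest distances from $p$ to $S(z)$. Hence

$$|(z-p)^2|\ge\operatorname{dist}(p,S(z))^2.\tag{4}$$

We introduce the bounded open set $\mathcal H=\{z:S(z)\subset\Omega\}$, and put $d(z)=\operatorname{dist}(S(z),\Gamma)$.

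Extensions to $\mathcal H$ may be multivalued, so we pass to a covering. Consider the pairs $(z,\ell)$ with $z\in\mathcal H$, $\ell\in C(\Gamma;\mathbb C)$ and $e^{\ell(p)}=(z-p)^2$. They form a covering space of a union of components of $\mathcal H$. Let $X$ be its connected component containing $\Omega$, where $x\in\Omega$ is identified with $(x,\log|x-\cdot|^2)$. We denote the points of $X$ by $z$. A ball in $X$ means the lift of a Euclidean ball.

Choose a point $p_i$ in each component of $\Gamma$ and a constant $C_0\ge1+\sup\operatorname{Re}\ell$. Define

$$\Lambda=\prod_i\big(C_0-\ell(p_i)\big),\qquad X_\delta=\{z\in X:\ d(z)\ge\delta,\ |\Lambda(z)|\le1/\delta\}.$$

The function $\Lambda$ is holomorphic in $X$, and each of its factors has modulus at least $1$. By (4), the first derivatives of $\ell$ in $z$ and $p$ are $O(d^{-2})$. Also, a sheet over $z$ is determined by the numbers $\ell(p_i)$. This gives two facts.

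- **(X1)** $X_\delta$ is compact, $|\ell|\le C\delta^{-2}$ on it, and the balls of radius $\delta^3$ centered in $X_\delta$ lie in $X_{\delta/2}$.
- **(X2)** There is an integer $\beta=\beta(\Omega)$ such that, for $L\ge\delta^{-3}$, $X_\delta$ is covered by at most $L^\beta$ balls of radius $1/(4L)$ centered in $X_\delta$.

Let $E_k(x)=|x|^{2k+2-n}(\alpha_k+\alpha_k'\log|x|^2)$ be the iterated fundamental solutions: $\Delta E_0=\delta_0$ and $\Delta E_k=E_{k-1}$. Their coefficients are bounded by $C^{k+1}/k!^2$. If $\|\Delta^kv\|_{C^1(\bar\Omega)}\le C^{k+1}k!$ for all $k$, iteration of Green's formula gives

$$v(z)=\sum_{k\ge0}\int_\Gamma\Big(\Delta^kv\ \partial_\nu E_k(z-\cdot)-\partial_\nu\Delta^kv\ E_k(z-\cdot)\Big)\tag{5}$$

for $z\in\Omega$. Replacing $\log|z-p|^2$ by $\ell(p)$, also in the powers of $|z-p|$, extends the kernels holomorphically to $X$. By (4) and (X1),

$$\|E_k(z-\cdot)\|_{C^r(\Gamma)}+\|\partial_\nu E_k(z-\cdot)\|_{C^r(\Gamma)}\le\frac{C_r^{k+1}}{k!^2}\,\delta^{-n-2},\qquad z\in X_\delta,\quad 0\le r\le k.\tag{6}$$

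Thus (5) extends $v$ holomorphically to $X$.

Given $f\in C^2(\Gamma)$, let $P_kf$ be the solution of $\Delta^{k+1}v=0$ in $\Omega$ with boundary conditions $\Delta^iv=0$ for $i<k$ and $\Delta^kv=f$. Schauder estimates, (5) and (6) give

$$|P_kf|\le C_k\,\delta^{-n-2}\|f\|_{C^2(\Gamma)}\quad\text{on }X_\delta.\tag{7}$$

We also need peak functions. Let $p\in\Gamma$ and $\nu=\nu(p)$, and let $e$ be a unit tangent vector at $p$. We set

$$a=p+\nu,\quad\varrho(z)=(z-a)^2,\quad\xi(z)=\frac{z-a}{\varrho(z)},\quad\zeta_0=-\nu+ie,\quad w_{p,e}=\zeta_0\cdot\xi .$$

By (4) and (A), $1\le|\varrho|\le C$ on $\bar{\mathcal H}$.

**Lemma 1.** *The function $w=w_{p,e}$ satisfies*

$$|w|^2\le1-\tfrac12|1-w|^2\ \text{ on }\mathcal H,\qquad|w(x)|\le e^{-c|x-p|^2}\ \text{ on }\bar\Omega.\tag{8}$$

*Moreover, for every $z\in\mathcal H$ there are $p$, $e$ and $\tau\in\mathbb C$ such that*

$$z=p-d(z)\nu+\tau(\nu+ie),\qquad w_{p,e}(z)=\frac1{1+d(z)}.\tag{9}$$

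**Proof.** By (A), the inversion $\xi$ maps $\bar\Omega$ into the real ball $|\xi+\nu/3|\le2/3$. On this ball $|\xi|^2\le1-\frac12|\xi+\nu|^2$. Since $\xi(p)=-\nu$ and $|w|\le|\xi|$ at real points, the second inequality in (8) follows.

The identity

$$(\xi(z)-\xi(z'))^2=\frac{(z-z')^2}{\varrho(z)\varrho(z')}\tag{10}$$

shows that $S(\xi(z))=\xi(S(z))$. So this sphere lies in the same ball when $z\in\mathcal H$. Project $\operatorname{Im}\xi(z)$ onto the plane of $\nu$ and $e$, rotate it by a right angle in the appropriate sense, and add $\operatorname{Re}\xi(z)$. The result is a point $b$ of the convex hull of $S(\xi(z))$ with $\zeta_0\cdot b=w(z)$. Hence $|w(z)-1/3|\le2/3$, which is the first inequality.

Let $p\in\Gamma$ and $p'\in S(z)$ realize $d(z)$, so that $p'=p-d(z)\nu$. If $z$ is real, then $z=p'$. Otherwise $\nu$ belongs to the normal plane of $S(z)$ at $p'$, which is spanned by the real and imaginary parts of the isotropic vector $z-p'$. So $z-p'=\tau(\nu+ie)$ for a suitable $e$. Finally, $\zeta_0\cdot(z-a)=1+d-2\tau$ and $\varrho(z)=(1+d)(1+d-2\tau)$. ∎

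## 4. Analysis of the boundary perturbations

We perturb the boundary with real and imaginary parts of the harmonic functions

$$H=|x-a|^{2-n}(\zeta\cdot\xi)^m,\qquad\zeta^2=0,\quad|\zeta-\zeta_0|\le1/m,$$

where $m$ is a large integer. On $X$ we have $|H|=|\varrho|^{1-n/2}|\zeta\cdot\xi|^m$. By (8),

$$|H|\le Ce^{-cm|1-w_{p,e}|^2}\ \text{ on }X,\qquad|\partial^\alpha H|\le C_\alpha m^{|\alpha|}e^{-cm|x-p|^2}\ \text{ on }\bar\Omega.\tag{11}$$

Let $\Gamma^{\mathbb C}$ be a small neighborhood of $\Gamma$ in the complex hypersurface $\{\Pi=0\}$. If $z=p+\tau(\nu+ie)\in\bar{\mathcal H}$, then

$$\varrho(z)=1-2\tau,\qquad\xi(z)-\xi(p)=\frac{\tau}{1-2\tau}\,\zeta_0.\tag{12}$$

The vector $\zeta_0$ is transversal to $\xi(\Gamma^{\mathbb C})$ at $\xi(p)$, where the normal is $\nu$. So, for such $z$ and for $\zeta$ near $\zeta_0$, there is a unique $p_\zeta\in\Gamma^{\mathbb C}$ near $p$ with $\xi(z)-\xi(p_\zeta)\in\mathbb C\zeta$. It depends holomorphically on $\zeta$.

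**Lemma 2.** *Let $k\ge0$, $R\ge2$ and $q\in C^\infty(\Gamma)$. There is a function $\mathcal A_k[q](z,\zeta,\mu)$, holomorphic for $z$ near $\bar{\mathcal H}$, $\zeta$ isotropic near $\zeta_0$ and $\mu$ near $0$, such that for large $m$*

$$\big|P_k(Hq)-m^{-k}H\,\mathcal A_k[q](z,\zeta,1/m)\big|\le Cm^{2-R/2}\delta^{-n-2}\|q\|_{C^R(\Gamma)}\quad\text{on }X_\delta.\tag{13}$$

*It is linear in the jet of order $R-1$ of $q$ at $p$ and continuous in $(p,e)$, and the constants are uniform in $(p,e)$. If $q$ is analytic and $z=p+\tau(\nu+ie)\in\bar{\mathcal H}$, then*

$$\mathcal A_k[q](z,\zeta,0)=\frac1{k!}\Big(\frac{\varrho(p_\zeta)-\varrho(z)}4\Big)^kq(p_\zeta)+O(|\zeta-\zeta_0|^R).\tag{14}$$

**Proof.** Let $\mathcal V_\zeta$ be the space of polynomials $b$ of degree less than $R$ with $\zeta\cdot\nabla b=0$. It is invariant under $\Delta$, and locally it has a basis depending holomorphically on $\zeta$. If $b\in\mathcal V_\zeta$ is homogeneous of degree $l$ and $i\in\mathbb Z$, polar coordinates centered at $a$ give

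$$\Delta\big(H\varrho^ib(\xi)\big)=H\big(-c_i\varrho^{i-1}b(\xi)+\varrho^{i-2}(\Delta b)(\xi)\big),\qquad c_i=2i(2m+2l+n-2-2i).$$

Define

$$\tilde b=\sum_{i\ge0}\frac{(-1)^i}{c_1\cdots c_i}\,\varrho^{-i}(\Delta^ib)(\xi).$$

Applying the identity to each term shows that $H\tilde b$ is harmonic. It is also homogeneous in $x-a$, whence $\Delta(\varrho^iH\tilde b)=-c_i\varrho^{i-1}H\tilde b$. We extend $b\mapsto\tilde b$ by linearity.

Put $\mu=1/m$, and consider the functions $\mathcal A=\sum_{i=0}^k\varrho^i\tilde b_i$ with $b_i\in\mathcal V_\zeta$. The operator $\mathcal M\mathcal A=\mu H^{-1}\Delta(H\mathcal A)$ acts on them, and $\mathcal M^{k+1}=0$. Both $\tilde b$ and $\mathcal M$ extend holomorphically to $\mu=0$. There $\tilde b=b(\xi)$, and $\mathcal M=-4\partial_\varrho$ with the $b_i(\xi)$ held fixed.

We require that, along $\Gamma$,

$$\mathcal M^i\mathcal A=O(|x-p|^R)\quad(i<k),\qquad\mathcal M^k\mathcal A=q+O(|x-p|^R).\tag{15}$$

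This is a square linear system for $(b_0,\dots,b_k)$, block triangular when $\mu=0$. Its diagonal blocks are nonzero multiples of the map that sends $b\in\mathcal V_\zeta$ to the jet of $b(\xi)|_\Gamma$ at $p$. This map is an isomorphism because $\zeta$ is transversal to $\xi(\Gamma^{\mathbb C})$. So the system has a unique solution $\mathcal A_k[q]$ for small $\mu$, with the stated dependence on the parameters.

The function $P_k(Hq)-\mu^kH\mathcal A_k[q]$ is annihilated by $\Delta^{k+1}$. By (11) and (15), the traces of its iterated Laplacians are $O(m^{2-R/2}\|q\|_{C^R})$ in $C^2(\Gamma)$. Hence (7) gives (13). Finally, $b_i(\xi(z))=b_i(\xi(p_\zeta))$, so (14) follows from Taylor's formula in $\varrho$ and from (15) at $p_\zeta$. ∎

For $j\ge1$ we define

$$\mathcal K_j(\Omega)=\{v=e^{\Delta/j}g:\ \|g\|_{L^2}\le j,\ \|v\|_{L^2}\ge1\}.$$

These sets are compact in $C^\infty(\bar\Omega)$ and increase with $j$. Every nonzero $e^{t\Delta}g$ with $t>0$ is a multiple of an element of one of them. Given $v$ and an integer $M$, we put

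$$q_k=\partial_\nu\Delta^kv,\qquad G_v[h]=\sum_{k<M}P_k(hq_k).$$

Up to a sign, $G_v[h]$ will be the leading effect on $v$ of moving the boundary by $h$. The next result is the central estimate. It is essential that $N$ does not depend on $M$ or $A$.

**Proposition 1.** *Let $\mathcal K$ be a positive multiple of some $\mathcal K_j(\Omega)$, and let $\Omega_0\subset\Omega$ be compact. There is an integer $N$ such that the following holds for all $M>N$ and $A>0$, when $\delta$ is small enough and $K=\lfloor\delta^{-1/4}\rfloor$.*

*Let $v\in\mathcal K$, and let $Z$ be an irreducible analytic subset of $X$ of positive dimension that meets $\Omega_0$. Then there are $z_1,\dots,z_K\in Z\cap X_\delta$ and real $h_1,\dots,h_K\in C^\infty(\Gamma)$, with $\|h_l\|_{C^s}\le C_s\delta^{-s}$ for all $s$, such that*

$$|G_v[h_l](z_l)|\ge\delta^{N+1},\qquad|G_v[h_l]|\le\delta^A\ \text{ on }B(z_{l'},\delta^3)\ \text{ for }l'>l.\tag{16}$$

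*The threshold for $\delta$ is independent of $v$ and $Z$.*

**Proof.** By compactness, it is enough to treat $v$ in a neighborhood of a given $v^0\in\mathcal K$, provided the neighborhood does not depend on $M$ and $A$. Let $q_k^0=\partial_\nu\Delta^kv^0$.

*Step 1. The points to be avoided.* The function (2) associated with $v^0$ is analytic up to $\Gamma\times\mathbb R$ [20]. So the $q_k^0$ are analytic. If they all vanished on a component of $\Gamma$, that function would have zero Cauchy data there, and $v^0$ would be zero. On each component, let $k_0$ be the first index with $q^0_{k_0}\not\equiv0$, and put $q^*=q^0_{k_0}$.

Only finitely many irreducible components of $\{q^*=0\}\subset\Gamma^{\mathbb C}$ meet $\Gamma$. Choose a point $p_i^*\in\Gamma$ on each of them. The polynomial

$$F_0(z)=C\,\Pi(z)\prod_i(z-p_i^*)^2$$

has no zeros in $\Omega$. We choose $C$ so that $|F_0|\ge1$ on $\Omega_0$.

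We claim that if $z=p+\tau(\nu+ie)\in\bar{\mathcal H}$ and $F_0(z)\ne0$, then $\tau\ne0$ and $\zeta\mapsto q^*(p_\zeta)$ does not vanish identically on the isotropic cone near $\zeta_0$.

The first assertion holds because $\Pi(p)=0$. Consequently $\{p'\in\Gamma^{\mathbb C}:(z-p')^2=0\}$ is a smooth hypersurface of $\Gamma^{\mathbb C}$ near $p$ (a point if $n=2$). By (10) and (12), each of its points near $p$ equals $p_\zeta$ for an isotropic $\zeta$ near $\zeta_0$. If $q^*(p_\zeta)\equiv0$, this hypersurface lies in one of the components above, which has the same dimension. Then $(z-p')^2$ vanishes on the whole component. So $(z-p_i^*)^2=0$ for some $i$, a contradiction.

*Step 2. The lower bound.* Let $c_0>0$ be the constant, depending only on $\Omega$ and $\Omega_0$, that is fixed in Step 3. The set $\mathcal T$ of triples $(p,e,z)$ with

$$z\in\bar{\mathcal H}\cap\big(p+\mathbb C(\nu+ie)\big),\qquad|F_0(z)|\ge c_0$$

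is compact. Fix one triple. Let $N'$ be the sum of $k_0$ and the order of vanishing of $q^*(p_\zeta)$ at $\zeta_0$. Apply Lemma 2 with $R=2N'+2n+10$, and put

$$\mathcal A(\zeta,\mu)=\sum_{k\le N'}\mu^k\mathcal A_k[q_k](z,\zeta,\mu).$$

For $v=v^0$ the terms with $k<k_0$ vanish. The coefficient of $\mu^{k_0}$ is then given by (14), where $\varrho(p)-\varrho(z)=2\tau\ne0$. Hence the Taylor polynomial of degree $N'$ of $\mathcal A$ at $(\zeta_0,0)$, in local coordinates on the cone, is not zero. Its norm stays bounded below when $(p,e,z)$ and $v$ vary in small neighborhoods.

We cover $\mathcal T$ by finitely many of these neighborhoods, intersect the corresponding neighborhoods of $v^0$, and let $N$ be the largest $N'$.

Now let $z\in X_\delta$ satisfy $d(z)=\delta$ and $|F_0(z)|\ge c_0$, and take $(p,e)$ from (9). For small $\delta$, compactness shows that $(p,e,z)$ lies in one of the neighborhoods. Rescale $\zeta-\zeta_0$ and $\mu$ by $\delta$. The rescaled Taylor polynomial has a coefficient of modulus at least $c\delta^{N'}$, and the remainder is $O(\delta^{N'+1})$. Choose $N'+1$ integers $m\in[1/\delta,2/\delta]$ for which the numbers $m\delta$ are uniformly separated. By equivalence of norms on polynomials of degree $N'$, one of these $m$ and some isotropic $\zeta$ with $|\zeta-\zeta_0|\le\delta/2$ satisfy

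$$|\mathcal A(\zeta,1/m)|\ge c\delta^{N'}.$$

By (9), the corresponding $H$ has $|H(z)|\ge c(1-C\delta)^m\ge c$. Using (13) for every $k<M$, we obtain

$$|G_v[H](z)|\ge c\delta^{N'}-C_M\delta^{N'+1}.$$

So $h=\operatorname{Re}H|_\Gamma$ or $h=\operatorname{Im}H|_\Gamma$ satisfies $|G_v[h](z)|\ge\delta^{N+1}$. The bounds for $\|h\|_{C^s}$ follow from (11).

*Step 3. Choice of the points.* Let $x_0\in Z\cap\Omega_0$ and $\sigma=\delta^{1/4}$. Suppose that $z_l$ and $h_l$ have been chosen for $l<l'\le K$, with $h_l$ given by Step 2 for a pair $(p_l,e_l)$. Put $w_l^\pm=w_{p_l,\pm e_l}$ and

$$F=\frac{F_0}\Lambda\prod_{l<l'}\prod_\pm\frac{1-w_l^\pm}{1+\sigma-w_l^\pm}.$$

By (8), each factor of the product is holomorphic on $X$ with modulus at most $1$, and its modulus at $x_0$ is at least $(1+C\sigma)^{-1}$. Since $K\sigma\le1$, we get $|F(x_0)|\ge c_0$ with $c_0=c_0(\Omega,\Omega_0)>0$.

The set $Z_*=\{z\in Z:d(z)\ge\delta,\ |F(z)|\ge c_0\}$ is nonempty. It is compact because $|\Lambda|\le C$ on it. Suppose that it had no point with $d=\delta$. Then $|F|$ would have a local maximum on $Z$, so $F$ would be constant on $Z$, and $Z_*$ would be open in $Z$. Thus $Z=Z_*$ would be compact and the coordinates would be constant on it, which is impossible.

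We therefore choose $z_{l'}\in Z_*$ with $d(z_{l'})=\delta$. The inequality $|F(z_{l'})|\ge c_0$ gives

$$z_{l'}\in X_\delta,\qquad|F_0(z_{l'})|\ge c_0,\qquad|1-w_l^\pm(z_{l'})|\ge c\sigma\quad(l<l').$$

Step 2 provides $h_{l'}$. For $l<l'$, the function $h_l$ is a combination of two functions $H$, associated with $(p_l,\pm e_l)$. By (11), both are $O(e^{-c\delta^{-1/2}})$ on $B(z_{l'},\delta^3)\subset X_{\delta/2}$. A new application of (13), with $R$ large in terms of $A$, gives the second inequality in (16). ∎

## 5. Generic domains: proof of Theorem 1

We use the following case of Yomdin's theorem [17]. Let $f$ be a real function on a ball of radius at most $1$ in $\mathbb R^{n'}$, with $\|f\|_{C^k}\le1$, and let $0<\kappa<1$. Then the values of $f$ at the points where $|\nabla f|\le\kappa$ are covered by $C(n',k)\kappa^{-n'/k}$ intervals of length $\kappa$.

**Lemma 3.** *Let $\gamma$ be a centered Gaussian vector in a real separable Banach space $\mathcal E$, with Cameron–Martin space $\mathcal E_0$ and $\|\cdot\|_{\mathcal E}\le\|\cdot\|_{\mathcal E_0}$. Let $0<\eta<1$ and $L\ge\max\{K,L_0(n)\}$. Let $B_1,\dots,B_K$ be balls of radius $1/L$ in $\mathbb C^n$ or in $X$, and let $V$ be a complex affine subspace of $\mathbb C^n$. On each ball consider holomorphic functions $W_h=W_0+\eta G[h]$, $h\in\mathcal E$, with $G$ linear, $|W_0|\le L$ and $|G[h]|\le L\|h\|_{\mathcal E}$. Assume that there are $h_1,\dots,h_K$ with*

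$$\|h_l\|_{\mathcal E_0}\le1,\qquad|G[h_l]|\ge1/L\ \text{ on }B_l,\qquad|G[h_l]|\le\eta\ \text{ on }B_{l'}\ \text{ for }l'>l.$$

*Let $\mathcal N$ be the set of $h$ with $\|h\|_{\mathcal E}\le1$ for which every set $V\cap\frac12\bar B_l$ contains a point where $|W_h|+|\nabla_VW_h|\le L\eta^{3/2}$. Then $\mathcal N$ is closed and*

$$\mathbb P(\gamma\in\mathcal N)\le(L^2\eta^{1/8})^K.$$

**Proof.** Closedness follows from the compactness of the half balls. For $\lambda\in[0,1/K]^K$, put $h^\lambda=\sum\lambda_lh_l$, so that $\|h^\lambda\|_{\mathcal E_0}\le1$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb P(\gamma\in\mathcal N)^2\le e\,\mathbb P(\gamma+h^\lambda\in\mathcal N).\tag{17}$$

Fix $\gamma$, and suppose that $\gamma+h^\lambda\in\mathcal N$. Then $\|\gamma\|_{\mathcal E}\le2$. On $B_l$ define

$$\Theta_l=\frac{W_\gamma+\eta\sum_{i>l}\lambda_iG[h_i]}{4L^2\,G[h_l]}.$$

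This function is holomorphic, bounded by $1$, and independent of $\lambda_1,\dots,\lambda_l$. The terms with $i<l$ contribute at most $\eta^2$ to $W_{\gamma+h^\lambda}$ on $B_l$. By Cauchy's estimates, some point of $V\cap\frac12\bar B_l$ therefore satisfies

$$\Big|\Theta_l+\frac{\eta\lambda_l}{4L^2}\Big|+\frac1L|\nabla_V\Theta_l|\le C\eta^{3/2},\qquad C=C(n).$$

Rescale $B_l$ to the unit ball, and apply Yomdin's theorem to $\operatorname{Re}\Theta_l|_V$ with $k=12n$. It confines $\eta\lambda_l/(4L^2)$ to a set of measure at most $C(\eta^{3/2})^{5/6}$. Thus $\lambda_l$ lies in a set of measure at most $CL^2\eta^{1/4}$ that depends only on $\gamma$ and $\lambda_{l+1},\dots,\lambda_K$.

By Fubini's theorem, the proportion of $\lambda$ with $\gamma+h^\lambda\in\mathcal N$ is at most $(CL^3\eta^{1/4})^K$. Averaging (17) over $\lambda$ proves the lemma. ∎

**Proof of Theorem 1.** Let $\mathcal B_j$ be the set of $\Omega\in\mathcal D$ for which there are $v\in\mathcal K_j(\Omega)$, an affine subspace $Y$ and a point $x_0\in Y\cap\Omega$ with $\operatorname{dist}(x_0,\Gamma)\ge1/j$, such that $x_0$ is a non-isolated complex critical point of $v|_Y$. It suffices to show that $\mathcal B_j$ is closed and has empty interior.

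*Step 1. Closedness.* Let $\Omega_i\in\mathcal B_j$ converge to $\Omega$, with data $g_i,v_i,Y_i,x_i$. Along a subsequence, $g_i\rightharpoonup g$, $Y_i\to Y$ and $x_i\to x_0$. By uniform parabolic regularity, $v_i\to v=e^{\Delta/j}g$ in $L^2(\mathbb R^n)$, all functions being extended by zero. So $v\in\mathcal K_j(\Omega)$. By (2), the convergence is also uniform on a complex neighborhood of $x_0$.

If $x_0$ were an isolated complex critical point of $v|_Y$, then for large $i$ the function $v_i|_{Y_i}$ would have no critical point on the boundary of a fixed small complex ball. Its critical set in that ball would be compact and analytic, hence finite. This is a contradiction.

*Step 2. Choice of the parameters.* A dilation maps $\mathcal B_j$ into some $\mathcal B_{j'}$. So it is enough to prove the following: if $\Omega$ satisfies (A) and $r_0$ is a large integer, there are smooth $h$, arbitrarily small in $C^{r_0}(\Gamma)$, with $\Omega_h\notin\mathcal B_j$.

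Let $\mathcal E=C^{r_0}(\Gamma)$ and $\mathcal E_0=H^s(\Gamma)$, where $s=r_0+n+1$ and the norm is scaled as in Lemma 3. Then $\mathcal E_0$ is the Cameron–Martin space of a Gaussian measure on $\mathcal E$, which gives positive mass to the open unit ball.

Let $N$ be given by Proposition 1 for $\mathcal K=\frac12\mathcal K_{2j}(\Omega)$ and $\Omega_0=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge1/(2j)\}$. We define, in this order,

$$L=\delta^{-(N+s+n+8)},\qquad\eta=L^{-8(\beta+3)}=:\delta^A,\qquad r=20nA,\qquad M=2r.$$

We take $h=\eta(1+\gamma)$, with $\gamma$ smooth and $\|\gamma\|_{\mathcal E}<1$. Then $\bar\Omega\subset\Omega_h$. The constants below do not depend on $\gamma$.

*Step 3. First order expansion.* Let $v=U(1/j)\in\mathcal K_j(\Omega_h)$, where $U(t)=e^{t\Delta}g$ in $\Omega_h$. Since $r_0$ is large, the elliptic estimates in $\Omega_h$ are uniform, and they give

$$\|\Delta^kU(t)\|_{C^7(\bar\Omega_h)}\le C^{k+1}k!\qquad(t\ge1/(2j),\ k\ge0).$$

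Let $U^0$ be the Dirichlet solution in $\Omega$ that agrees with $U$ at time $1/(2j)$. Since $|U|\le C\eta$ on $\Gamma$, the maximum principle gives $|U-U^0|\le C\eta$. In particular, $v^0=U^0(1/j)$ belongs to $\mathcal K$.

All time derivatives of $U-U^0$ are bounded near $t=1/j$. Interpolation in time gives $|\Delta^k(v-v^0)|\le C_k\eta^{7/8}$. Interpolation in space with the $C^7$ bound then gives $\|\Delta^k(v-v^0)\|_{C^3(\bar\Omega)}\le C_k\eta^{1/2}$. As $\Delta^kv(p+h(p)\nu(p))=0$, Taylor's formula yields

$$\|\Delta^kv+h\,\partial_\nu\Delta^kv^0\|_{C^2(\Gamma)}\le C_k\eta^{3/2}.$$

Put $\Phi=v-\sum_{k<M}P_k(\Delta^kv|_\Gamma)$. By (7),

$$\big|v-\Phi+\eta\,G_{v^0}[1+\gamma]\big|\le C\eta^{3/2}\delta^{-n-2}\quad\text{on }X_{\delta/2}.\tag{18}$$

*Step 4. Counting the solutions.* We have $\Delta^k\Phi=0$ on $\Gamma$ for $k<M$, and $\Delta^M\Phi=\Delta^Mv$. Hence $\Phi$ is bounded in $H^{2M}(\Omega)$. Also $\|\Delta^k\Phi\|_{C^1(\bar\Omega)}\le C^{k+1}k!$ for all $k$.

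Let $J=\lceil\delta^{-1/10}\rceil$, and let $\pi_J$ be the orthogonal projection onto the first $J$ eigenfunctions of the Laplace–Beltrami operator of $\Gamma$. By Weyl's law and the choice of $r$,

$$\|f-\pi_Jf\|_{L^2(\Gamma)}\le CJ^{-r/(n-1)}\|f\|_{H^r(\Gamma)}\le C\eta^2\|f\|_{H^r(\Gamma)}.$$

Consider (5) for $\Phi$. For $k<r$, the Cauchy data of $\Delta^k\Phi$ are bounded in $H^r(\Gamma)$. For $k\ge r$, the kernels are controlled in $H^r(\Gamma)$ by (6), and $I-\pi_J$ can be moved onto them. So replacing all the data by their projections and dropping the terms with $k>J$ changes $\Phi$ by at most $C\eta^2\delta^{-n-2}$ on $X_{\delta/2}$. What remains depends on $2J(J+1)$ coefficients, which are bounded after division by $C^{k+1}k!$.

Likewise, $\mathcal K$ is bounded in $C^\infty(\bar\Omega)$. So the functions $\partial_\nu\Delta^kv^0$, $k<M$, are determined within $C\eta^2$ in $C^2(\Gamma)$ by $MJ$ bounded coefficients.

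Consider now all the triples $(\Phi-v(x_0),v^0,Y)$ that arise from some $\gamma$, some $v$, some $x_0\in\Omega_0$ and some $Y\ni x_0$. Rounding all the parameters to within $\eta^2/J$ divides them into at most

$$\exp\big(CJ^2\log(1/\delta)\big)\le e^K$$

classes, because $J^2=O(\delta^{-1/5})$ and $K=\lfloor\delta^{-1/4}\rfloor$. Within a class:

- the first components differ by at most $C\eta^2\delta^{-n-2}$ on $X_{\delta/2}$;
- the operators $G_{v^0}:\mathcal E\to C(X_{\delta/2})$ differ by at most the same amount;
- the subspaces differ by a rigid motion that is $C\eta^2$-close to the identity.

We fix a representative $(\Phi',v',Y')$ of each class.

*Step 5. Choice of the perturbation.* Take a representative, and a $K$-tuple of balls of radius $1/L$ whose centers are among those in (X2). Put

$$W_\gamma=\Phi'-\eta\,G_{v'}[1+\gamma],$$

and let $V$ be the complexification of $Y'$. Whenever the hypotheses of Lemma 3 hold for these data, we discard the corresponding set $\mathcal N$. The total probability discarded is at most

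$$e^KL^{\beta K}(L^2\eta^{1/8})^K=(e/L)^K,$$

which tends to zero with $\delta$. We have discarded finitely many closed sets. So, for small $\delta$, what remains of the open unit ball of $\mathcal E$ is open and nonempty. We choose a smooth $\gamma$ in it.

Suppose that $\Omega_h\in\mathcal B_j$, with data $v,Y,x_0$. Then $x_0\in\Omega_0$. The set of complex critical points of $v|_Y$ in $X$ has an irreducible component $Z$ of positive dimension through $x_0$, and $v=v(x_0)$ on $Z$. Let $(\Phi',v',Y')$ be the representative of the class, and apply Proposition 1 to $v'$ and $Z$. Let $B_l$ be a ball of the family whose center is within $1/(4L)$ of $z_l$.

The functions $\delta^{s+1}h_l$ have norm at most $1$ in $\mathcal E_0$, and $|G_{v'}[\delta^{s+1}h_l](z_l)|\ge\delta^{N+s+2}$. By (7) and Cauchy's estimates, $G_{v'}[\delta^{s+1}h_l]$ varies on $B_l$ by at most $C\delta^{-n-5}/L=C\delta^{N+s+3}$. Together with (16), this shows that the hypotheses of Lemma 3 hold.

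Finally, $v-v(x_0)$ and $\nabla_Yv$ vanish at $z_l$. Choose a point of $V\cap\frac12\bar B_l$ within $C\eta^2$ of $z_l$. At this point, (18) and Cauchy's estimates give

$$|W_\gamma|+|\nabla_VW_\gamma|\le C\eta^{3/2}\delta^{-n-8}\le L\eta^{3/2}.$$

So $\gamma$ lies in a discarded set, a contradiction. Hence $\Omega_h\notin\mathcal B_j$, and $\|h\|_{C^{r_0}}\le2\eta\to0$. ∎

## 6. Generic control regions: proof of Theorem 2

The boundary of any $\omega\in\mathcal D$ is covered by closed rational boxes in which, after a permutation of the coordinates, it is a graph $x_n=f(x')$ over a cube $D\subset\mathbb R^{n-1}$. For each box, the map $\omega\mapsto f\in C^\infty(D)$ is continuous and open on its open domain of definition. So it suffices to find a residual set of functions $f$.

We take $t_0=0$, write $x_0=(x_0',f(x_0'))$, and put

$$F(x',t)=\psi(x',f(x'),t).$$

We will show that $F$ has finite Milnor number at $(x_0',0)$. This means that the Taylor series of its first derivatives generate an ideal of finite codimension. The condition is open in the $C^\infty$ topology. It implies that $|\nabla F|$ is bounded below by a power of the distance to $(x_0',0)$, which gives the theorem. For holomorphic $F$, it fails exactly at the non-isolated complex critical points.

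*Step 1. Generic graphs contain no analytic arc.* We claim that for generic $f$ the formal series $f\circ\chi$ diverges, for every nonconstant holomorphic germ $\chi:(\mathbb C,0)\to\mathbb C^{n-1}$ with $\chi(0)\in D$.

Fix integers $i,j$. Consider the $f$ for which some such $\chi$ satisfies $\max_{|s|\le1/(2j)}|\chi(s)-\chi(0)|\ge1/i$, while both $\chi$ and $f\circ\chi$ are Taylor series of holomorphic functions bounded by $j$ on $|s|<1/j$. These $f$ form a closed set, by Montel's theorem. By compactness and the open mapping theorem, there is $\rho_0>0$ such that some component of each of these $\chi$ covers a disc of radius $\rho_0$ with real center.

Let $f_0$ be a polynomial, fix $0<\rho\ll\rho_0$, and put

$$f=f_0+\eta\prod_{l<n}\big(2-\cos(x_l/\rho)\big)^{-1}.$$

For every $\eta\ne0$, the meromorphic function $f\circ\chi$ has a pole in $|s|<1/j$. Letting $\eta\to0$ shows that the closed set has empty interior. This proves the claim.

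*Step 2. Reduction to compact families.* Let $f$ be as in Step 1 and $\psi$ as in the theorem. The complex germ $\Sigma=\{\nabla_{x,t}\psi=0\}$ at $(x_0,0)$ meets $\{t=0\}$ in at most one point, so its dimension is at most one. On each of its branches $x$ is not constant, because $\partial_t\psi(x_0,\cdot)\not\equiv0$. By Step 1, $x_n-f(x')$ is a nonzero formal series on each branch.

Let $f_k$ be the Taylor polynomial of $f$ of degree $k$ at $x_0'$. For large $k$, it follows that $|x_n-f_k(x')|\ge c_k|(x-x_0,t)|^{k_1}$ on $\Sigma$ near $(x_0,0)$, with $k_1$ independent of $k$. We combine this with the Łojasiewicz inequality $|\nabla\psi|\ge c\operatorname{dist}(\cdot,\Sigma)^{k_2}$ and take $k\ge k_1k_2$ large. We obtain an integer $j$ such that $\psi$ is holomorphic in the complex ball $|(x-x_0,t)|<1/j$ and satisfies there

$$|\psi|\le j,\qquad|\nabla_{x,t}\psi|+|x_n-f_k(x')|\ge\frac{|(x-x_0,t)|^k}j,\qquad|\partial_t\psi(x_0,t)|\ge\frac{|t|^k}j.\tag{19}$$

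The same conclusion holds directly if $\Sigma$ is empty or a point.

Let $\mathcal F_{k,j}$ be the set of all $f\in C^\infty(D)$ for which there are $x_0'\in D$ and $\psi$ satisfying (19), such that $F$ has infinite Milnor number at $(x_0',0)$. It is closed by Montel's theorem. It remains to show that it has empty interior.

*Step 3. The perturbation.* Let $f_0$ be a polynomial, and let $A\ge8(2n+4)$ be an integer. Let $K$ be an integer to be chosen below, independent of $\delta$. We put

$$L=\delta^{-k-1},\qquad\eta=L^{-A},\qquad f=f_0+\eta\,\gamma(x'/\delta).$$

Here $\gamma$ belongs to the unit ball of the Euclidean space $\mathcal E=\mathcal E_0$ of real trigonometric polynomials of degree at most $2K(2A+1)$. For any prescribed $r$ and large $A$, we have $f\to f_0$ in $C^r(D)$ as $\delta\to0$.

Suppose that $f\in\mathcal F_{k,j}$. Then $F$ is holomorphic in the double of the complex region

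$$\mathcal R=\{|x'-x_0'|<\delta,\ |t|<\delta^{1/(2k)}\}.$$

By (19), $|\partial_tF|\ge\delta^{1/2}/j-C\delta>0$ where $|t|=\delta^{1/(2k)}$. The connected component through $(x_0',0)$ of the critical set of $F$ in $\mathcal R$ is not compact. It therefore contains points $(x_l',t_l)$ with

$$|x_l'-x_0'|=\frac{l\delta}{K+1},\qquad l=1,\dots,K.$$

At these points $F=F(x_0',0)$, $|\nabla_{x,t}\psi|\le C|\partial_n\psi|$ and $|f-f_k|\le C\delta^{k+1}$. So (19) gives $|\partial_n\psi|\ge c\delta^k$ there.

In the double of $\mathcal R$ we have

$$F-F(x_0',0)=W_0+\eta\,q\,\gamma(x'/\delta)+O(\eta^2).\tag{20}$$

Here $W_0$ and $q$ are the Taylor polynomials of degree $4k(k+1)A$, at $(x_0',0)$, of $\psi(x',f_0(x'),t)-F(x_0',0)$ and $\partial_n\psi(x',f_0(x'),t)$. After rounding their coefficients to within $\eta^2$, there are at most $L^{C_1}$ possible pairs $(W_0,q)$, with $C_1$ independent of $K$. We fix $K>C_1$. From a fixed family of at most $L^{2n+1}$ balls of radius $1/L$, we choose $B_l$ so that $(x_l',t_l)\in\frac12\bar B_l$.

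We check the hypotheses of Lemma 3 for $G[h]=q\,h(x'/\delta)$ and $V=\mathbb C^n$. For $l'\ne l$, the point $x_{l'}'/\delta$ and its conjugate are at distances between $1/(K+1)$ and $2$ from $x_l'/\delta$. For each of these points $b$, let $\iota$ be the coordinate in which it differs most from $x_l'/\delta$, and form the function $(e^{i\theta_\iota}-e^{ib_\iota})^{2A+1}$ of $\theta\in\mathbb R^{n-1}$. Multiply these functions.

After normalization, the real or the imaginary part of the product is an element $h_l$ of the unit ball of $\mathcal E$ with $|h_l(x_l'/\delta)|\ge c$. It vanishes to order $2A+1$ at the other points $x_{l'}'/\delta$. Since $1/(L\delta)\le L^{-1/2}$, for small $\delta$ we obtain

$$|G[h_l]|\ge c\delta^k\ge1/L\ \text{ on }B_l,\qquad|G[h_l]|\le CL^{-A-1/2}\le\eta\ \text{ on }B_{l'}\quad(l'\ne l).$$

By (20), $\gamma$ belongs to the corresponding set $\mathcal N$ of Lemma 3. The union of all these sets has probability at most

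$$L^{C_1}\big(L^{2n+3}\eta^{1/8}\big)^K\le L^{C_1-K},$$

which tends to zero with $\delta$. So, for every small $\delta$, some $\gamma$ in the unit ball gives $f\notin\mathcal F_{k,j}$. ∎

## References

[1] E. Casas, E. Zuazua, Spike controls for elliptic and parabolic PDEs, Systems Control Lett. 62 (2013) 311–318.

[2] E. Casas, B. Vexler, E. Zuazua, Sparse initial data identification for parabolic PDE and its finite element approximations, Math. Control Relat. Fields 5 (2015) 377–399.

[3] E. Casas, K. Kunisch, Parabolic control problems in space-time measure spaces, ESAIM Control Optim. Calc. Var. 22 (2016) 355–370.

[4] D. Leykekhman, B. Vexler, D. Walter, Numerical analysis of sparse initial data identification for parabolic problems, ESAIM Math. Model. Numer. Anal. 54 (2020) 1139–1180.

[5] K. Bredies, M. Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data, Calc. Var. Partial Differential Equations 59 (2020) 14.

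[6] V. Duval, G. Peyré, Exact support recovery for sparse spikes deconvolution, Found. Comput. Math. 15 (2015) 1315–1355.

[7] S. Angenent, The zero set of a solution of a parabolic equation, J. Reine Angew. Math. 390 (1988) 79–96.

[8] K. Uhlenbeck, Generic properties of eigenfunctions, Amer. J. Math. 98 (1976) 1059–1078.

[9] D. Henry, Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations, Cambridge University Press, 2005.

[10] C. Judge, S. Mondal, Some remarks on critical sets of Laplace eigenfunctions, arXiv:2204.11968.

[11] J.-L. Lions, E. Zuazua, A generic uniqueness result for the Stokes system and its control theoretical consequences, in: Partial Differential Equations and Applications, Dekker, 1996, pp. 221–235.

[12] V. Boulard, Generic non-vanishing of Dirichlet eigenfunction averages and absence of symmetries, arXiv:2606.11787.

[13] A.W. Green, K. Le Balc'h, J. Martin, M.-A. Orsoni, On the dimension of observable sets for the heat equation, arXiv:2407.20954.

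[14] N. Aronszajn, T.M. Creese, L.J. Lipkin, Polyharmonic Functions, Clarendon Press, Oxford, 1983.

[15] A. Strohmaier, A. Waters, Analytic properties of heat equation solutions and reachable sets, arXiv:2006.05762.

[16] J. Ralston, Gaussian beams and the propagation of singularities, in: Studies in Partial Differential Equations, MAA Stud. Math. 23, 1982, pp. 206–248.

[17] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.

[18] O. Le Gal, A generic condition implying o-minimality for restricted $C^\infty$-functions, Ann. Fac. Sci. Toulouse Math. 19 (2010) 479–492.

[19] S. Łojasiewicz, Introduction to Complex Analytic Geometry, Birkhäuser, Basel, 1991.

[20] C.B. Morrey, L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, Comm. Pure Appl. Math. 10 (1957) 271–290.
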